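# Correlated Noise in the XOR Mechanism: The Privacy Budget at Every Interaction Order, up to Constants

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The XOR mechanism releases a binary query answer after flipping its entries with correlated noise whose log-probability is quadratic. We ask how large the degree $d$ of the log-probability must be for correlation to help. For $n$ bits and pure differential privacy calibrated to Hamming sensitivity $s$, we determine the least budget that attains an expected error rate $q<1/2$, up to absolute constant factors, for all $n,s,d$ and $q$. For $q\ge1/4$, the best noise of order $d$ saves a factor $\Theta(1+\frac sn\min\{d,\sqrt n,\frac1{1-2q}\})$ in budget over independent flips. As $q\to0$, it saves $\Theta(1+\min\{s,d^2s/n\})$. The critical orders in the two regimes are therefore $n/s$ and $\sqrt{n/s}$. When $s,d\to\infty$, $d=o(\sqrt n)$ and $\epsilon\to0$, we also find the exact constant: correlation multiplies the advantage over random guessing by $(1+o(1))\,u/\sin(\min\{u,\pi/2\})$, where $u=ds/n$. Quadratic noise always saves less than a factor of 4, and at most $(n-1)/(n-s)$ when $s\le n/2$. The main tool is an operator inequality on the Boolean cube for low-degree polynomials that vary little over distance $s$.

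## 1 INTRODUCTION

Adjacency matrices, voting records and quantized features are naturally released in binary form. The simplest private way to do so is randomized response [16], which flips each bit independently. Ji et al. [9] proposed to correlate the flips. Their XOR mechanism draws noise from a matrix-valued Bernoulli distribution [13], a log-linear model with an association parameter for each pair of entries.

Independent and pairwise noise are the first two members of a hierarchy. Noise of *order* $d$ has association parameters for sets of up to $d$ entries, and order $n$ allows every distribution of full support. The top of the hierarchy can be much better than the bottom. When all $n$ bits may change and $\epsilon\le1$, independent flips have advantage $\Theta(\epsilon/n)$ over guessing, while suitable correlated flips have advantage $\Theta(\epsilon/\sqrt n)$ [5]. To our knowledge, it has not been asked *at which order this improvement appears*.

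There are two obstacles to an answer. First, the usual symmetrization argument is unavailable, because a mixture of noises of order $d$ need not have order $d$. Second, privacy bounds the log-probability only over distance $s$, so its total range may be about $\epsilon n/s$. Inserting this range into the known inequalities for bounded polynomials loses a factor of $d$. It gives the product $\epsilon\cdot d\cdot n/s$, whereas the correct bound is the sum $\epsilon(d+n/s)$. We obtain the sum by treating the log-probability as an operator and applying Bernstein-type inequalities twice, once for privacy and once for the order.

Our contributions concern pure differential privacy and expected Hamming error:

- We determine the optimal budget for every dimension, sensitivity, order and error rate, up to absolute constants (Theorem 1).
- For $s,d\to\infty$ with $d=o(\sqrt n)$, we determine the optimal advantage to within a factor $(1+o(1))\sinh(\epsilon/2)/(\epsilon/2)$ for bounded $\epsilon$. This is asymptotically exact as $\epsilon\to0$ (Theorem 2).
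- We determine the largest saving from pairwise noise to within a factor $1+1/n$ (Theorem 3).
- We construct noise that attains Theorem 1 and is sampled without a Markov chain.
- We extend the bounds to matrices whose rows belong to individuals, and to other mechanisms with low-degree log-likelihoods (Theorem 4).

Section 2 reviews related work and Section 3 gives definitions. Section 4 states the trade-off, and Section 5 constructs the noise. Section 6 gives the extensions, Section 7 applies them to a setting from [9], and Section 8 concludes. The longer proofs are in the appendices.

## 2 RELATED WORK

**Optimal Noise without an Order Constraint.** Staircase mechanisms are optimal for scalar additive noise [8] and for many local privacy objectives [10]. Kalantari et al. [11] study privacy under Hamming distortion. Yamamoto and Shibuya [17] optimize correlated multi-attribute randomized response by linear programming. For $s=d=n$ and $q\ge1/4$, Theorem 1 gives the familiar rates of local privacy [5, 6], which we do not claim as new. These works do not restrict the interaction order.

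**Bounded Polynomials on the Cube.** Filmus et al. [7] show that a polynomial of degree $d$ with values in $[-1,1]$ has first-level Fourier sum at most $d$ and pointwise $L_1$ sensitivity at most $d^2$. The first result corresponds to the linearization of our problem at $s=n$. Our Lemma 6 adapts the second to general $s$. Aaronson et al. [1] bound spectral sensitivity by degree and by approximate degree. Our Proposition 1 is a bound of this kind in which boundedness is replaced by a modulus of continuity at an arbitrary scale $s$.

**Noncommutative Methods.** We use the rotation of Pauli matrices from Ben Efraim and Lust-Piquard [2]. Volberg [15, Section 5] combines it with Bernstein's inequality for matrix-valued trigonometric polynomials. The new steps here are to show that privacy at distance $s$ controls rotations through angles up to about $2s/n$, and to deduce bounds on the accuracy of the noise.

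## 3 PRELIMINARIES

We flatten an $N\times P$ matrix into $n=NP$ entries and write the noise as $x\in\{\pm1\}^n$, where $x_j=-1$ means that entry $j$ is flipped. Throughout, $1\le s,d\le n$ are integers. An expectation without a subscript is over the uniform distribution unless stated otherwise. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants.

**Table 1: Notation.**

| Symbol | Meaning |
|---|---|
| $w(x)$, $\bar x$ | number of flips, and $\frac1n\sum_jx_j=1-2w(x)/n$ |
| $q$, $m$, $L$ | error rate, bias $1-2q$, and $\ln(1/q)$ |
| $g_j(x)$ | half the change in $H$ when $x_j$ goes from $-1$ to $1$ |
| $u$, $\sigma(u)$ | $ds/n$, and $\sin(\min\{u,\pi/2\})$ |
| $T_k$ | Chebyshev polynomial of degree $k$ |

### 3.1 Differential Privacy

**Definition 1** (Order and budget). A noise distribution $\mu(x)\propto e^{H(x)}$ has *order at most $d$* if the multilinear polynomial $H$ has degree at most $d$. It has *budget $\epsilon$* if
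$$|H(x)-H(y)|\le\epsilon\quad\text{whenever }\operatorname{dist}(x,y)\le s, \tag{1}$$
where dist is Hamming distance.

Condition (1) holds exactly when the XOR mechanism is $\epsilon$-differentially private for every query of Hamming sensitivity at most $s$. We use this exact condition, and not the eigenvalue condition of [9]. The matrix-valued Bernoulli distribution has order at most 2. Applying (1) along a path gives
$$|H(x)-H(y)|\le\epsilon\lceil\operatorname{dist}(x,y)/s\rceil\le\epsilon+\tfrac\epsilon s\operatorname{dist}(x,y). \tag{2}$$

**Definition 2** (Utility). The *error rate* of $\mu$ is $\mathbb E_\mu w/n$, and its *bias* is $m(\mu)=\mathbb E_\mu\bar x$. Over noise of order at most $d$, let $\epsilon_d(q)$ be the infimum of the budgets with error rate at most $q$, and let $M_d(\epsilon)$ be the supremum of the biases with budget $\epsilon$.

Since $\mathbb E_\mu[x_j\mid\text{other coordinates}]=\tanh g_j$, concavity gives
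$$m(\mu)=\frac1n\sum_j\mathbb E_\mu\tanh g_j\le\tanh\Big(\max_x\frac1n\sum_j|g_j(x)|\Big). \tag{3}$$
For order 1 the $g_j$ are constants, and (1) bounds the sum of any $s$ of the $|g_j|$ by $\epsilon/2$. Hence randomized response is optimal at order 1, and
$$\epsilon_1(q)=s\ln\frac{1-q}q,\qquad M_1(\epsilon)=\tanh\frac\epsilon{2s}.$$

### 3.2 Background on Polynomials

**Lemma 1** [3, 14].

(a) *(Bernstein.) A finite sum $f(t)=\sum_kc_ke^{i\omega_kt}$ with real $|\omega_k|\le\omega$ satisfies $\|f'\|_\infty\le\omega\|f\|_\infty$ on $\mathbb R$.*

(b) *(Nikol'skii–Stechkin.) A real trigonometric polynomial $f$ of degree at most $d$ satisfies, for $0<h\le\pi/d$,*
$$\|f'\|_\infty\le\frac d{2\sin(dh/2)}\,\|f(\cdot+h)-f\|_\infty .$$

(c) *(Markov.) A polynomial $p$ of degree at most $d$ satisfies $\|p'\|_\infty\le2d^2\|p\|_\infty$ on $[0,1]$.*

## 4 THE PRIVACY–UTILITY TRADE-OFF

### 4.1 Noise of Arbitrary Order

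**Theorem 1.** *For all $1\le s,d\le n$ and $0<q<1/2$, with $m=1-2q$ and $L=\ln(1/q)$,*
$$\epsilon_d(q)\asymp\begin{cases}m\cdot\min\Big\{s,\ \dfrac nd+\sqrt n+nm\Big\},&q\ge1/4,\\[2mm] L\cdot\min\Big\{s,\ 1+\dfrac n{d^2}+\dfrac sL\ln\dfrac{en}s\Big\},&q\le1/4.\end{cases}$$

*Proof.* The upper bounds come from randomized response and Propositions 2 and 3 in Section 5. The lower bounds are proved in Appendix C. □

**Remark 1.** In each minimum, the entry $s$ is the cost of independent flips. For $q\ge1/4$, orders $d=O(n/s)$ save at most a constant factor. Beyond that order, the saving grows linearly in $d$ until $d\asymp\min\{\sqrt n,1/m\}$, where the noise is within a constant of the best noise of any order. For $q\le1/4$, an unbounded saving requires both $d\gg\sqrt{n/s}$ and $L\gg\ln(en/s)$.

### 4.2 The Constant at the Threshold

**Theorem 2.** *Let $n,s,d\to\infty$ with $d=o(\sqrt n)$, and let $\epsilon>0$ stay bounded. With $u=ds/n$,*
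$$(1-o(1))\,\frac u{\sigma(u)}\le\frac{M_d(\epsilon)}{M_1(\epsilon)}\le(1+o(1))\,\frac u{\sigma(u)}\cdot\frac{\sinh(\epsilon/2)}{\epsilon/2}.$$

The last factor tends to 1 as $\epsilon\to0$, and it is below $1.05$ for $\epsilon\le1$. The location of the threshold does not depend on this factor.

**Corollary 1.** *Fix $\epsilon>0$, and let $s/\sqrt n\to\infty$ and $s/n\to0$. Then $M_d(\epsilon)/M_1(\epsilon)\to1$ if and only if $ds/n\to0$.*

Both statements are proved in Appendix E. Their upper bounds, and the first lower bound in Theorem 1, rest on the next proposition. On $L^2(\{\pm1\}^n)$, let $X_j$ flip coordinate $j$, identify functions with multiplication operators, and put
$$G=\sum_jX_j\,g_j .$$
This is the adjacency matrix of the cube with each edge weighted by the derivative of $H$ along it.

**Proposition 1.** *If $H$ has degree at most $d$ and satisfies (1), then $\|G\|\lesssim\epsilon(n/s+d)$. Moreover,*
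$$\|G\|\le(1+o(1))\,\frac{\epsilon d}{2\sigma(ds/n)}$$
*as $s\to\infty$, uniformly in $n$, $d$, $\epsilon$ and $H$.*

*Proof.* See Appendix A. In outline, $G$ is the derivative at zero of a rotated copy $H(\theta)$ of $H$, which is a trigonometric polynomial of degree $d$ in $\theta$. A rotation through an angle slightly below $2s/n$ is close to an operator that changes at most $s$ coordinates. It therefore moves $H$ by at most about $\epsilon$, and Lemma 1(b) turns this into a bound on the derivative. □

### 4.3 Pairwise Noise

**Theorem 3.** *Let $n\ge2$. Put $\gamma=(n-1)/(n-s)$ if $s\le n/2$, and $\gamma=4s/(n+1)$ otherwise. Then*
$$\frac\gamma{1+1/n}\le\sup_{0<q<1/2}\frac{\epsilon_1(q)}{\epsilon_2(q)}\le\gamma<4 .$$

*Proof.* See Appendix F. □

**Remark 2.** If $s=o(n)$, no choice of matrix-valued Bernoulli parameters satisfying (1) saves more than a factor $1+o(1)$ over randomized response, at any error rate.

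## 5 GENERATION OF NEAR-OPTIMAL NOISE

### 5.1 Choosing the Log-Probability

For large error rates we use a polynomial step in $\bar x$. For small error rates we add a narrow peak at $w=0$ to randomized response.

**Proposition 2.** *Let $m>0$ and let $k$ be an odd integer with $1\le k\le\min\{(d+1)/2,\ \sqrt n/4,\ 1/(8m)\}$. Put $Q(t)=\sin(k\arcsin t)/(kt)$. The noise with*
$$H(x)=\frac{25nm}2\int_0^{\bar x}Q(t)^2\,dt$$
*has order at most $d$, budget $50nm/k$ for every $s$, and bias at least $m$.*

**Proposition 3.** *Let $q\le1/4$, $r=\lceil n/d^2\rceil$ and $\Gamma=s+r(L+3)$. Define the Fejér polynomial $K$ by*
$$K(\sin^2\phi)=\frac{\sin^2((d+1)\phi)}{(d+1)^2\sin^2\phi}.$$
*The noise with*
$$H(x)=-w\ln(n/s)-8\Gamma\,\big(1-K(w/n)\big)$$
*has order at most $d$, budget $s\ln(n/s)+8\Gamma$, and error rate at most $q$.*

Appendix D proves both propositions and deduces the upper bounds in Theorem 1.

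### 5.2 Generating Samples

Both log-probabilities depend only on $w$. To sample, draw $w\in\{0,\dots,n\}$ with probability proportional to $\binom nwe^{H(w)}$, and flip a uniformly random set of $w$ entries. This takes $n+1$ evaluations of $H$ and is exact in real arithmetic.

## 6 APPLYING THE BOUNDS TO MATRICES AND OTHER MECHANISMS

**Theorem 4.**

(a) *Suppose neighboring $N\times P$ answers are those that differ in at most $s\le P$ entries of a single row, and let $d\le P$. The optimal bias of order-$d$ noise is $M_d(\epsilon)$ computed with $n=P$. Correlations between rows do not improve it.*

(b) *Let a mechanism with finitely many outputs be $\epsilon$-differentially private for inputs $z\in\{\pm1\}^n$ at distance at most $s$. Suppose that $\ln\Pr[y\mid z]$ has degree at most $d$ in $z$ for every possible output $y$. Then, for uniform $z$, every estimator $\hat z(y)\in\{\pm1\}^n$ satisfies $\mathbb E\,\frac1n\sum_jz_j\hat z_j\le M_d(\epsilon)$.*

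*Proof.* (a) Conditioned on the other rows, each row of the noise has order at most $d$ and budget $\epsilon$. Its conditional bias is therefore at most $M_d(\epsilon)$. Independent rows attain this bound.

(b) Given $y$, the vector $(z_j\hat z_j)_j$ has a log-probability of degree at most $d$ that satisfies (1). Apply the definition of $M_d$ and average over $y$. □

Thus post-processing cannot evade the lower bounds. With $d=n$, part (b) covers every private mechanism with finitely many outputs.

## 7 CASE STUDY: BINARY RECORDS

The voting data in [9, Section 7] has $P=16$ features, and neighbors differ in one record. By Theorems 3 and 4(a) with $n=s=16$, every $\epsilon$-differentially private pairwise noise has error rate at least $1/(1+e^{\epsilon/4})$. At $\epsilon=0.5$ this exceeds $0.46$. The square query error rate of [9] is at least the fraction of flipped entries. The value of about $0.04$ reported there at $\epsilon=0.5$ is therefore incompatible with that privacy level.

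## 8 CONCLUSIONS

We determined, up to constants, how the budget of the XOR mechanism depends on the interaction order of its noise. For error rates of at least $1/4$, a saving beyond a constant factor requires order much larger than $n/s$. One constant remains open: we do not know whether the factor $\sinh(\epsilon/2)/(\epsilon/2)$ in Theorem 2 can be removed for fixed $\epsilon$.

## A PROOF OF PROPOSITION 1

We need two lemmas. Write $[H,W]=HW-WH$.

**Lemma 2.** *If $H$ satisfies (1) and the matrix $W$ has $W(x,y)=0$ whenever $\operatorname{dist}(x,y)>s$, then $\|[H,W]\|\le\epsilon\|W\|$.*

*Proof.* For unit vectors $v,v'$, let $f(t)=\langle v,e^{itH}We^{-itH}v'\rangle$. Then $|f|\le\|W\|$. The frequencies of $f$ are differences $H(x)-H(y)$ with $\operatorname{dist}(x,y)\le s$, so they lie in $[-\epsilon,\epsilon]$. Since $f'(0)=i\langle v,[H,W]v'\rangle$, Lemma 1(a) gives the claim. □

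**Lemma 3.** *For $0<\delta<1$ there is a sequence $\eta_\delta(\ell)\to0$ with the following property. If $\tau$ is real, $|\tau|\le(1-\delta)\ell$, and $e^{i\tau t}=\sum_kc_kT_k(t)$ on $[-1,1]$, then $\sum_{k>\ell}2k^2|c_k|\le\eta_\delta(\ell)$.*

*Proof.* Shifting the contour in the Fourier coefficients of $e^{i\tau\cos\phi}$ gives $|c_k|\le2e^{|\tau|\sinh r-kr}$ for every $r>0$. Choose $r$ with $\kappa=r-(1-\delta)\sinh r>0$. Then $|c_k|\le2e^{-\kappa k}$ for $k>\ell$, and we take $\eta_\delta(\ell)=4\sum_{k>\ell}k^2e^{-\kappa k}$. □

*Proof of Proposition 1.* Let $Z_j$ be multiplication by $x_j$, and put
$$A=\sum_jiX_jZ_j,\qquad U_\theta=e^{-i\theta A/2}.$$
The summands of $A$ are commuting self-adjoint involutions. Hence $\|A\|\le n$, and $U_\theta Z_jU_\theta^*=Z_j\cos\theta+X_j\sin\theta$. If $H=\sum_S\hat H(S)\prod_{j\in S}x_j$, it follows that
$$H(\theta):=U_\theta HU_\theta^*=\sum_S\hat H(S)\prod_{j\in S}(Z_j\cos\theta+X_j\sin\theta).$$
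This is a trigonometric polynomial of degree at most $d$, and $H'(0)=G$.

Fix $0<\delta<1$ and let $h=\min\{2(1-\delta)s/n,\ \pi/d\}$. By Lemma 3 with $\tau=-hn/2$ and $\ell=s$,
$$U_h=p(A/n)+\sum_{k>s}c_kT_k(A/n),$$
where $\deg p\le s$ and $|p|\le1+\sum_{k>s}|c_k|$ on $[-1,1]$.

A polynomial of degree $k$ in $A$ has nonzero entries only between points at distance at most $k$. By (2), $H$ satisfies (1) at distance $k$ with budget $\epsilon k$. Applying Lemma 2 to each term gives
$$\|[H,U_h]\|\le\epsilon\Big(1+\sum_{k>s}(1+k)|c_k|\Big)\le\epsilon\,(1+\eta_\delta(s)).$$

For every $\theta$, we have $\|H(\theta+h)-H(\theta)\|=\|[H,U_h]\|$. Apply Lemma 1(b) to $\langle v,H(\theta)v\rangle$ for each unit vector $v$. Since $G$ is self-adjoint and $\sin(dh/2)=\sigma((1-\delta)u)\ge(1-\delta)\sigma(u)$ by concavity,
$$\|G\|\le\frac{1+\eta_\delta(s)}{1-\delta}\cdot\frac{\epsilon d}{2\sigma(u)}.$$
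For the first claim, take $\delta=1/2$ and use $d/\sigma(u)\le d+\pi n/(2s)$. For the second, let $s\to\infty$ and then $\delta\to0$. □

## B UPPER BOUNDS ON THE BIAS

Let $\mu\propto e^H$ have order at most $d$ and budget $\epsilon$. Normalize $\mathbb EH=0$, so that $\mathbb Ee^H\ge1$, and put
$$V=n\epsilon^2/s^2+\min\{\epsilon^2,2\epsilon\}.$$

**Lemma 4.** *We can write $H=F+R$, where $F$ is $(\epsilon/s)$-Lipschitz and $0\le R\le\epsilon$. Moreover, $\mathbb Ee^{\pm2H}\le e^V$.*

*Proof.* Take $F(x)=\min_y\{H(y)+\frac\epsilon s\operatorname{dist}(x,y)\}$. By (2), $H-\epsilon\le F\le H$. The bounded differences inequality and Hoeffding's lemma [4], together with the trivial bound $|R-\mathbb ER|\le\epsilon$, give
$$\ln\mathbb Ee^{\pm4(F-\mathbb EF)}\le2n\epsilon^2/s^2,\qquad\ln\mathbb Ee^{\pm4(R-\mathbb ER)}\le\min\{2\epsilon^2,4\epsilon\}.$$
Combine these by Cauchy–Schwarz. □

**Lemma 5.** *The bias $m=m(\mu)$ satisfies*

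(a) $nm\le\sqrt{2nV}$;

(b) $nm\le\|G\|\,\dfrac{\sinh(\epsilon/2)}{\epsilon/2}$;

(c) $nm\le\|G\|+2d(V+3)$;

(d) $nm\lesssim\epsilon n/s+\min\{\epsilon d,\ \epsilon\sqrt n,\ \sqrt{\epsilon n}\}$.

*Proof.* (a) Let $D=\mathbb E_\mu H-\ln\mathbb Ee^H$ be the relative entropy of $\mu$ from the uniform distribution. By Jensen's inequality,
$$\mathbb E_\mu H\le\ln\mathbb E_\mu e^H=\ln\mathbb Ee^{2H}-\ln\mathbb Ee^H,$$
so $D\le V$. The variational formula for relative entropy, with test function $m\sum_jx_j$, gives $D\ge nm^2-n\ln\cosh m\ge nm^2/2$.

(b) Let $\psi=e^{H/2}/\|e^{H/2}\|_2$. The endpoints of an edge in direction $j$ have $\mu$-masses in the ratio $e^{g_j}:e^{-g_j}$. Summing over these edges gives, for every function $\varphi$,
$$\langle\psi,X_j\varphi(g_j)\psi\rangle=\mathbb E_\mu\frac{\varphi(g_j)}{\cosh g_j}. \tag{4}$$
By (3), therefore, $nm=\langle\psi,\sum_jX_j\sinh(g_j)\,\psi\rangle$.

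Across such an edge, $(H(x)-H(y))^2=4g_j^2$. Thus $\sum_jX_jg_j^{2k+1}$ is $4^{-k}$ times the $2k$-fold commutator of $H$ with $G$. Each of these commutators is supported on edges, so Lemma 2 gives
$$\Big\|\sum_jX_jg_j^{2k+1}\Big\|\le(\epsilon/2)^{2k}\|G\|.$$
Summing the Taylor series of $\sinh$ proves (b).

(c) The inequality $e^{-g}\ge1-g$ is equivalent to $\tanh g\le g/\cosh g+1-1/\cosh g$. With (3) and (4), it yields
$$nm\le\langle\psi,G\psi\rangle+\sum_j\langle\psi,(1-X_j)\psi\rangle\le\|G\|+2\sum_S|S|\,\hat\psi(S)^2 .$$

By Lemma 4, $\mathbb EH^{2k}\le(2k)!\,4^{-k}\,\mathbb E\cosh(2H)\le(2k)!\,4^{-k}e^V$. Since $(2k)!\le4^k(k!)^2$, the $k$th Taylor term of $e^{H/2}$ has $L^2$ norm at most $e^{V/2}2^{-k}$. That term has degree at most $kd$, and $\|e^{H/2}\|_2\ge1$. Hence
$$\sum_{|S|>kd}\hat\psi(S)^2\le\min\{1,e^V4^{-k}\}.$$
It follows that $\sum_S|S|\,\hat\psi(S)^2\le d\sum_{k\ge0}\min\{1,e^V4^{-k}\}\le d(V+3)$.

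(d) Part (a) gives $nm\lesssim\epsilon n/s+\min\{\epsilon\sqrt n,\sqrt{\epsilon n}\}$. It remains to show $nm\lesssim\epsilon n/s+\epsilon d$.

- If $\epsilon\le1$, use (b) and Proposition 1.
- If $\epsilon>1$ and $s^2\ge\epsilon n$, then $V\le3\epsilon$. Use (c) and Proposition 1.
- If $\epsilon>1$ and $s^2<\epsilon n$, then $\sqrt{\epsilon n}\le\epsilon n/s$. Use (a). □

## C LOWER BOUNDS IN THEOREM 1

**Lemma 6.** *If $H$ has degree at most $d$ and satisfies (1), then $\sum_j|g_j(x)|\le\epsilon(4d^2+2n/s)$ for every $x$.*

*Proof.* Fix $x$ and $I\subseteq[n]$. Let $p(t)$ be the expectation of $H$ after each coordinate of $x$ in $I$ is flipped independently with probability $t$. Then $\deg p\le d$ and $p'(0)=-2\sum_{j\in I}x_jg_j(x)$. The monotone coupling and (2) give
$$|p(t+h)-p(t)|\le\epsilon(1+nh/s)\qquad(0\le t\le t+h\le1).$$

Let $B=\max_{[0,1]}|p'|$ and $h=1/(2d^2)$. By Lemma 1(c), $|p''|\le2d^2B$. Choose an interval of length $h$ in $[0,1]$ with an endpoint where $|p'|=B$. Over it, $p$ changes by at least $Bh-d^2Bh^2=Bh/2$. Therefore $B\le\epsilon(4d^2+2n/s)$. Apply this to $I=\{j:x_jg_j(x)>0\}$ and to its complement, and add the two bounds. □

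Now let $\mu$ have order at most $d$, budget $\epsilon$, and error rate at most $q$.

**The case $q\ge1/4$.** One of the two summands in Lemma 5(d) is $\gtrsim nm$. If it is the first, then $\epsilon\gtrsim sm$. If it is the second, then $\epsilon\gtrsim\max\{nm/d,\ m\sqrt n,\ nm^2\}$. This is the claimed bound.

**The case $q\le1/4$.** It suffices to prove
$$\epsilon\gtrsim s\min\{L,\ln(en/s)\}\qquad\text{and}\qquad\epsilon\gtrsim L\min\{s,1+n/d^2\}. \tag{5}$$
If either right side equals $sL$, we are done. Otherwise, their sum is the second expression in the theorem.

For the first inequality, put $\beta=\epsilon/s$ and $\rho=1/(1+e^\beta)$. Let $\nu\propto e^F$, with $F$ from Lemma 4, so that $\mu\le e^\epsilon\nu$. Under $\nu$, each coordinate flips with conditional probability at least $\rho$, whatever the other coordinates are. Thus $w$ dominates a $\mathrm{Binomial}(n,\rho)$ variable under $\nu$, and Chernoff's bound gives
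$$\mu(w\le n\rho/2)\le e^{\epsilon-n\rho/8}.$$

If $n\rho/8\ge\epsilon+1$, then $q\ge\rho/4$, so $L\le\beta+\ln8$. Otherwise $n\le8(1+e^\beta)(\beta s+1)\le16se^{2\beta}$. In both cases, $\min\{L,\ln(en/s)\}\le2\beta+4$. The bound already proved at $q=1/4$ gives $\beta\gtrsim1$, which absorbs the additive constant.

For the second inequality, use (3), the bound $|g_j|\le\epsilon/2$, and Lemma 6:
$$\frac L2\le\ln\frac{1-q}q\le\epsilon\min\Big\{1,\ \frac{8d^2}n+\frac4s\Big\}.$$
Hence $\epsilon\gtrsim L\max\{1,\min\{s,n/d^2\}\}$, which completes (5). □

## D PROOFS OF PROPOSITIONS 2 AND 3

*Proof of Proposition 2.* Since $k$ is odd, $Q$ is a polynomial of degree $k-1$. So $H$ has degree at most $2k-1\le d$. On $[-1,1]$ we have $|Q(t)|\le\min\{1,1/(k|t|)\}$, and hence $\int_{-1}^1Q^2\le4/k$. The total range of $H$ is therefore at most $50nm/k$.

For $|t|\le1/k$ we have $k|\arcsin t|\le\pi/2$, so $Q(t)^2\ge4/\pi^2\ge2/5$. By the mean value theorem, $g_j=\frac{25m}2Q(\xi)^2$ for some $\xi$ within $2/n$ of $\bar x$. Thus $g_j\ge0$ everywhere. Since $2/n\le1/(2k)$, we also have $g_j\ge5m$ on the event $E=\{|\bar x|\le1/(2k)\}$.

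If $\mu(E)\ge1/4$, then (3) gives bias at least $\frac14\tanh(5m)$. This is at least $m$, because $m\le1/8$.

Suppose instead that $\mu(E)<1/4$. Since $H$ increases with $\bar x$, the law of $\bar x$ under $\mu$ dominates its law under the uniform distribution. Therefore
$$\mu\Big(\bar x<-\frac1{2k}\Big)\le\frac{4k^2}n\le\frac14,\qquad\mathbb E_\mu\max\{-\bar x,0\}\le\frac1{2\sqrt n}\le\frac1{8k}.$$
So $\mu(\bar x>1/(2k))\ge1/2$, and the bias is at least $1/(4k)-1/(8k)\ge m$. □

*Proof of Proposition 3.* Put $\ell=d+1$ and $t=\sin^2\phi$ with $0\le\phi\le\pi/2$. The identity
$$K(t)=\ell^{-2}\sum_{a,b=1}^\ell\cos(2(a-b)\phi)$$
shows that $K$ has degree $d$. Also $K(0)=1$ and $0\le K\le1$ on $[0,1]$. This gives the order and the budget.

If $\ell\phi\le\pi/2$, then
$$1-K(t)=2\ell^{-2}\sum_{a,b}\sin^2((a-b)\phi)\ge\frac4{3\pi^2}(\ell^2-1)\phi^2\ge\frac{d^2t}8 .$$
Otherwise $\ell\sin\phi\ge\ell\sin(\pi/(2\ell))\ge\sqrt2$, so $K(t)\le1/2$. In both cases, $8(1-K(w/n))\ge\min\{1,w/r\}$.

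The normalizing constant is at least 1, since $H=0$ at $w=0$. Put $y=se^{-\Gamma/r}\le e^{-3}sq$. Using $\binom nk\le n^k/k!$, we get
$$\mu(w=k)\le\frac{y^k+e^{-\Gamma}s^k}{k!}.$$

Next, $\sum_{k>8y}ky^k/k!\le3y$. For $y\le1$, the full series is $ye^y\le3y$. For $y>1$, the sum is at most $y\sum_{j>7y}(ey/j)^j\le y$. Consequently,
$$\mathbb E_\mu w\le8y+3y+se^{s-\Gamma}\le12e^{-3}sq\le nq.\qquad\square$$

*Upper bounds in Theorem 1.* Randomized response has budget $O(sm)$ for $q\ge1/4$ and $O(sL)$ for $q\le1/4$.

For $q\ge1/4$, let $\kappa$ be the minimum in Proposition 2. If $\kappa\ge1$, the largest odd $k\le\kappa$ is at least $\kappa/3$, which gives budget $O(m(n/d+\sqrt n+nm))$. If $\kappa<1$, then $s\le n\le4\sqrt n+8nm$, and randomized response suffices.

For $q\le1/4$, Proposition 3 gives budget $O(s\ln(en/s)+(1+n/d^2)L)$. □

## E PROOFS OF THEOREM 2 AND COROLLARY 1

*Proof of Theorem 2.* We have $M_1(\epsilon)=(1+o(1))\epsilon/(2s)$. The upper bound follows from Lemma 5(b) and Proposition 1.

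For the lower bound, pass to a subsequence on which $u$ converges in $[0,\infty]$. If $u\to0$, then $u/\sigma(u)\to1$, and randomized response suffices. We may therefore assume that $\sigma=\sigma(u)$ is bounded away from zero.

Fix $0<\delta<1$, and put $\tau=(1-\delta)d$ and $\eta=\eta_\delta(d)=o(1)$. Let $p$ be the Chebyshev expansion of $\sin(\tau t)$ truncated at degree $d$. Since $|T_k'|\le k^2$, Lemma 3 gives
$$|p'(t)-\tau\cos(\tau t)|\le\eta\qquad(|t|\le1).$$
For $t,t'\in[-1,1]$ with $|t-t'|\le2s/n$, it follows that $|p(t)-p(t')|\le2\sigma+2\eta$. So
$$H(x)=\frac{\epsilon\,p(\bar x)}{2\sigma+2\eta}$$
has order at most $d$ and budget $\epsilon$.

The range of $H$ is bounded, so $\mu$ has bounded density with respect to the uniform distribution. Since $d=o(\sqrt n)$, this implies $d\bar x\to0$ in $\mu$-probability. By the mean value theorem,
$$g_j=\frac{\epsilon\,p'(\xi)}{n(2\sigma+2\eta)}\qquad\text{for some }\xi\text{ with }|\xi-\bar x|\le2/n.$$
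Thus $g_j\to0$ uniformly, and $2n\sigma g_j/(\epsilon d)$ is bounded and tends to $1-\delta$ in probability. By (3) and symmetry, the bias is
$$(1-\delta+o(1))\,\frac{\epsilon d}{2n\sigma}=(1-\delta+o(1))\,\frac\epsilon{2s}\cdot\frac u\sigma .$$
Let $\delta\to0$. □

*Proof of Corollary 1.* Here $V=O(1)$. If $u\to0$, then Lemma 5(c) and Proposition 1 give
$$nM_d(\epsilon)\le(1+o(1))\frac{\epsilon n}{2s}+O(d)=(1+o(1))\,nM_1(\epsilon).$$
Conversely, suppose $u\ge u_0>0$ along a subsequence. The order $d'=\lfloor u_0n/s\rfloor\le d$ tends to infinity and is $o(\sqrt n)$. Theorem 2 at order $d'$ gives $\liminf M_d(\epsilon)/M_1(\epsilon)\ge u_0/\sigma(u_0)>1$ along that subsequence. □

## F PROOF OF THEOREM 3

*Upper bound.* Up to a constant, write $H=h\cdot x+\frac12x^TJx$, with $J$ symmetric and zero on the diagonal. Then $g(x)=h+Jx$.

Flipping a set $S$ lowers $H$ by $2\sum_{j\in S}x_j\big(h_j+\sum_{k\notin S}J_{jk}x_k\big)$. The signs $x_j$ for $j\in S$ can be chosen freely. So for $|S|\le s$ and every $x$, condition (1) gives
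$$\sum_{j\in S}\Big|h_j+\sum_{k\notin S}J_{jk}x_k\Big|\le\frac\epsilon2 .$$

Average over all $S$ of size $t=\min\{s,\lfloor n/2\rfloor\}$. Given $j\in S$, each $k\ne j$ lies outside $S$ with probability $\kappa=(n-t)/(n-1)$. Jensen's inequality, applied at $x$ and at $-x$, gives $\|h\pm\kappa Jx\|_1\le\epsilon n/(2t)$. Now
$$h+Jx=\frac{\kappa^{-1}+1}2(h+\kappa Jx)-\frac{\kappa^{-1}-1}2(h-\kappa Jx),$$
so $\|g(x)\|_1\le\epsilon n/(2t\kappa)$. By (3), the bias is at most $\tanh(\epsilon/(2t\kappa))$. Hence
$$\frac{\epsilon_1(q)}{\epsilon_2(q)}\le\frac{s(n-1)}{t(n-t)}\le\gamma,$$
where for $s>n/2$ we use $t(n-t)\ge(n^2-1)/4$.

*Lower bound.* Take $H=-\beta w(n+1-w)$. A change of $t$ in $w$ changes $H$ by at most $\beta t(n+1-t)$. So the noise has budget $\beta\max_{t\le s}t(n+1-t)$.

Since $w(n+1-w)\ge n$ for $1\le w\le n$, the error rate is at most $2^ne^{-\beta n}$. Choose $\beta=L/n+\ln2$ and let $q\to0$. This gives
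$$\sup_q\frac{\epsilon_1(q)}{\epsilon_2(q)}\ge\frac{sn}{\max_{t\le s}t(n+1-t)}.$$
The right side equals $n/(n+1-s)$ when $s\le n/2$, and is at least $4sn/(n+1)^2$ otherwise. In both cases it is at least $\gamma/(1+1/n)$. □
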